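\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathbf{He}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bo}{\bm o}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bM}{\bm M}
\newcommand{\bO}{\bm O}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}
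\newcommand{\bS}{\bm S}
\newcommand{\bT}{\bm T}
\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}
\newcommand{\bY}{\bm Y}
\newcommand{\bPi}{\bm\Pi}

\begin{document}

\title{A short proof of learning guarantees for one-hidden-layer neural networks with Gaussian mixture inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Wang stated that gradient descent with tensor initialization learns a one-hidden-layer sigmoid network from $O(d\log^2 d)$ binary-labeled samples when the $d$-dimensional inputs follow a Gaussian mixture. This paper gives a short, self-contained proof for every mixture in their model. Their initialization has to be corrected first, since with the printed version the statement fails already for standard Gaussian inputs. The proof rests on two observations. Every such mixture contains a centered Gaussian. Under that Gaussian, one third-moment identity gives both the initialization and the local curvature of the risk. We obtain the stated linear convergence, with one logarithm fewer in the sample complexity and none in the estimation error.
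\end{abstract}

\begin{IEEEkeywords}
Gaussian mixture model, neural networks, gradient descent, tensor initialization, sample complexity
\end{IEEEkeywords}

\section{Introduction}
Neural networks are trained by minimizing non-convex risks, so it is not evident that training converges, or that its limit predicts well on new data. The teacher-student model makes both questions precise. The labels come from an unknown network, and the learner must recover its weights from finitely many samples.

One line of work treats networks of fixed width in two stages. A method of moments finds a point near the teacher, and local strong convexity lets gradient descent finish. For standard Gaussian inputs, this program was carried out for the squared loss in \cite{ZSJB17} and for the cross-entropy loss in \cite{FCL20}. Li, Zhang and Wang \cite{LZW22} stated the corresponding theorem for Gaussian mixtures, without a proof. The closest argument we know is in the later journal paper \cite{LZZ24}, which builds on \cite{ZSJB17,FCL20} and also allows general covariances.

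The proofs in this line have three substantial parts. The population Hessian is bounded below through several Gaussian moments of the activation, at the cost of the product of the ratios $\delta_i/\delta_K$ of the teacher's singular values. The empirical Hessian is controlled by covering a ball of weight matrices, following \cite{MBM18}. The initialization relies on the tensor factorization of \cite{KCL15}.

\textbf{Contributions:} This paper proves the theorem of \cite{LZW22}, with a corrected initialization, using only textbook concentration inequalities and linear algebra.

1. \textbf{One identity for curvature and initialization:} The mixture density dominates a multiple of a centered Gaussian density. Under that Gaussian, the third Hermite moment of the label is $\sum_j\bu_j^{\otimes3}$, where $\bu_j$ is a rescaling of the $j$-th neuron. Decomposing this tensor gives the initialization. Differentiating it gives the Hessian lower bound, with no computation of mixture moments.

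2. \textbf{No covering of the weights:} All randomness in the analysis of gradient descent is handled at the teacher. A deterministic inequality extends the Hessian bound to a ball. The contraction principle then gives the critical point, the rate and the error together.

3. \textbf{An initialization that works for every mixture:} The subroutine printed in \cite{LZW22} uses a second moment that vanishes for symmetric mixtures, and Proposition~\ref{prop:fail} shows that the theorem is false with it. We therefore change this subroutine and analyze the replacement in full. The model, the risk and the gradient iteration are unchanged.

Several ingredients are borrowed. Score and Hermite moments were used to learn networks in \cite{JSA15,ZSJB17}. Slices of the third moment appear in \cite{ZSJB17}, and the extension to sigmoid neurons in \cite{FCL20}. Rejection sampling to a Gaussian that is shrunk in one direction appears in \cite{DKS18,Z26}. Growing a subspace from the directions already found is the strategy of \cite{CM20,DLB25}. Our decomposition step is Jennrich's algorithm \cite{LRA93}, whose stability is known \cite{BCMV14}, and its confidence is boosted by the median rule of \cite{HS16}. Combining a gradient bound at the truth with a local Hessian bound is standard; see \cite{CLM24} for logistic regression. We reprove what we need from all of these.

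\textbf{Notations}: Bold letters denote vectors, matrices and tensors, and $[K]=\{1,\dots,K\}$. We write $\delta_i(\cdot)$ for the $i$-th largest singular value, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The tensor $\bT(\bA,\bB,\bm C)$ is $\bT$ with its three modes contracted against $\bA,\bB,\bm C$. In particular, the \emph{slice} $\bT(\bI,\bI,\bo)$ is a matrix. We use the pseudometric $\dist(\bA,\bB)=\min_{\bP}\|\bA-\bB\bP\|_F$, where $\bP$ ranges over permutation matrices. Throughout, $Z\sim\mathcal N(0,1)$, $\bz\sim\mathcal N(\bm0,\bI_d)$, and $C,c$ are positive absolute constants that may change between occurrences.

\section{Problem Formulation}
Let $d\ge2$. The input $\bx\in\R^d$ has the density $p$ of the mixture $\sum_{l=1}^L\lambda_l\mathcal N(\bmu_l,\bI_d)$, with weights $\lambda_l>0$ and means $\bM=(\bmu_1,\dots,\bmu_L)$. As in \cite{LZW22}, the initialization may use $p$. For $\bW=[\bw_1,\dots,\bw_K]$ and $\phi(t)=1/(1+e^{-t})$, put
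\[
H(\bW;\bx)=\frac1K\sum_{j=1}^K\phi(\bw_j^\top\bx).
\]
The label $y\in\{+1,-1\}$ satisfies $\mathbb P(y=1|\bx)=H(\bW^*;\bx)$, where the teacher $\bW^*\in\R^{d\times K}$ has rank $K$. Since
\begin{equation}\label{eq:sym}
H(\bW;\bx)+H(\bW;-\bx)=1,
\end{equation}
the cross-entropy loss is $\ell(\bW;\bx,y)=-\log H(\bW;y\bx)$. Given $n$ independent samples, the empirical risk is
\[
f_n(\bW)=\frac1n\sum_{i=1}^n\ell(\bW;\bx_i,y_i).
\]
It is invariant under column permutations. Our bounds involve four quantities:
\begin{align*}
\kappa&=2\max\{\delta_1(\bW^*),\,1/\delta_K(\bW^*)\},\\
\Lambda&=\textstyle\sum_l\lambda_l(\|\bmu_l\|+1)^2,\qquad \sigma=1+\|\bM\|_F,\\
\gamma&=\textstyle\frac12\max_l\lambda_le^{-\|\bmu_l\|^2}.
\end{align*}
Note that $\E\bx\bx^\top\preceq\Lambda\bI$ and $\Lambda\le\sigma^2$. Since $\kappa\ge2$, powers of $\kappa$ absorb absolute constants.

\section{Algorithm}
Algorithm~\ref{alg:gd} is gradient descent from the output of Subroutine~\ref{sub:init}. The subroutine first turns part of the sample into standard Gaussian data. Let $l$ attain the maximum in $\gamma$, and let $\bar\bmu$ be a unit vector with $\bmu_l=\|\bmu_l\|\bar\bmu$. Set
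\[
\bS=\bI-\tfrac12\bar\bmu\bar\bmu^\top,
\]
and let $g$ be the density of $\bS\bz$. Lemma~\ref{lem:dom} shows that $\gamma g\le p$, so we can sample from $g$ by rejection.

\begin{definition}\label{def:Q}
Let $\He(\bz)$ be the Hermite tensor with entries $z_iz_jz_k-z_i1_{j=k}-z_j1_{i=k}-z_k1_{i=j}$. When $y$ is the label of the input $\bS\bz$, define
\[
\bQ_1=\tfrac K2\E[y\bz],\qquad \bQ_3=-\tfrac K2\E[y\,\He(\bz)].
\]
Their empirical versions are $\widehat\bQ_1$ and $\widehat\bQ_3$. Also define
\[
\rho(s)=\big(\E[\phi(sZ)(3Z-Z^3)]\big)^{1/3},\quad
\Psi(\bw)=\rho(\|\bw\|)\frac{\bw}{\|\bw\|},
\]
with $\Psi(\bm0)=\bm0$.
\end{definition}

We will see that $\rho$ is increasing and that $\bQ_3=\sum_j\Psi(\bS\bw_j^*)^{\otimes3}$. It therefore suffices to decompose $\bQ_3$ and invert $\Psi$.

For a symmetric $K\times K\times K$ tensor $\widehat\bR$, one \emph{trial} of Jennrich's algorithm is as follows. Draw independent $\ba,\bb\sim\mathcal N(\bm0,\bI_K)$, and compute the eigenvectors $\bm\zeta_1,\dots,\bm\zeta_K$ of $\widehat\bR(\bI,\bI,\ba)^{-1}\widehat\bR(\bI,\bI,\bb)$. Return the matrix with columns
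\begin{equation}\label{eq:trial}
\widehat\bR(\bI,\bm\zeta_j,\bm\zeta_j)\big/|\widehat\bR(\bm\zeta_j,\bm\zeta_j,\bm\zeta_j)|^{2/3}.
\end{equation}
These do not depend on the scaling of $\bm\zeta_j$. A trial, or the subroutine, returns zero if one of its operations is undefined over the reals.

\begin{algorithm}[t]
\caption{Gradient Descent with Tensor Initialization}\label{alg:gd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{(\bx_i,y_i)\}_{i=1}^n$ and a step size $0<\eta_0\le1/\Lambda$.
\STATE Obtain $\bW_0$ from Subroutine~\ref{sub:init}.
\STATE Iterate $\bW_{t+1}=\bW_t-\eta_0\nabla f_n(\bW_t)$.
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Subroutine}
\setcounter{algorithm}{0}
\begin{algorithm}[t]
\caption{Corrected Tensor Initialization}\label{sub:init}
\begin{algorithmic}[1]
\STATE Keep sample $i$ with probability $\gamma g(\bx_i)/p(\bx_i)$, independently, and put $\bz_i=\bS^{-1}\bx_i$. Split the kept pairs $(\bz_i,y_i)$ in order into batches $\mathcal D_0,\dots,\mathcal D_{K+1}$ of the largest possible common size $m$.
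\STATE Compute $\widehat\bQ_1$ on $\mathcal D_0$, and let $\mathcal V_1$ be its span.
\STATE For $t=1,\dots,K$, take an orthonormal basis $\bo_1,\dots,\bo_k$ of $\mathcal V_t$ and compute on $\mathcal D_t$ the $d\times kd$ matrix
\[
\widehat\bY=[\widehat\bQ_3(\bI,\bI,\bo_1),\dots,\widehat\bQ_3(\bI,\bI,\bo_k)].
\]
Let $\mathcal E_t$ be the span of its top $K$ left singular vectors, and put $\mathcal V_{t+1}=\mathcal V_t+\mathcal E_t$.
\STATE Let $\bO\in\R^{d\times K}$ be an orthonormal basis of $\mathcal E_K$. Compute $\widehat\bR=\widehat\bQ_3(\bO,\bO,\bO)$ on $\mathcal D_{K+1}$.
\STATE Run $N=2\lceil60\log d\rceil+1$ independent trials on $\widehat\bR$. Select the output $[\hat\bu_1,\dots,\hat\bu_K]$ whose median $\dist$ to the $N$ outputs is smallest.
\STATE \textbf{Return} $\bW_0$ with columns $\bS^{-1}\Psi^{-1}(\bO\hat\bu_j)$.
\end{algorithmic}
\end{algorithm}

Lines 2--3 estimate the span of the neurons. A slice misses every neuron orthogonal to its direction, which is why line 3 is iterated. Lines 4--5 decompose the tensor inside that span, and line 6 restores the lengths. Apart from evaluating $p$ and $g$ and inverting the scalar function $\rho$, the subroutine needs only polynomially many matrix operations and assignment problems.

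\section{Theoretical results}
With a number of samples nearly linear in $d$, Algorithm~\ref{alg:gd} converges linearly to a critical point near the teacher. No condition is placed on the mixture.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Put
\[
\mathcal B(\bm\lambda,\bM)=(\sigma/\gamma)^C,\qquad q=\kappa^{-C}\gamma\eta_0,
\]
where $0<\eta_0\le1/\Lambda$. Suppose that
\begin{equation}\label{eq:n}
n\ge(\kappa K)^C\,\mathcal B(\bm\lambda,\bM)\,d\log d.
\end{equation}
Then, with probability at least $1-d^{-10}$, there are a critical point $\widehat\bW_n$ of $f_n$ and a permutation matrix $\bP^*$ such that the iterates of Algorithm~\ref{alg:gd} satisfy, for all $t\ge0$,
\begin{equation}\label{eq:lin}
\|\bW_t-\widehat\bW_n\|_F\le v^t\|\bW_0-\widehat\bW_n\|_F
\end{equation}
with $v=1-K^{-2}q$, and
\begin{equation}\label{eq:err}
\|\widehat\bW_n-\bW^*\bP^*\|_F\le\kappa^C\mathcal B(\bm\lambda,\bM)\,K^{5/2}\sqrt{d/n}.
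\end{equation}
\end{thm}

\textbf{Remark 1:} Theorem 1 of \cite{LZW22} has the same probability and the same factors $K^{-2}$ and $K^{5/2}$. It has $d\log^2d$ in \eqref{eq:n} and $\sqrt{d\log n/n}$ in \eqref{eq:err}. Its parameter $\epsilon_0$ only enlarges the sample size, and may be given any value. Its functions $\mathcal B$ and $q$ are unspecified. Ours are explicit but not optimized: they are pessimistic when the means are large and nearly orthogonal to the teacher.

\textbf{Remark 2:} Two symbols are undefined in \cite{LZW22}. The first is $\kappa$, which we take to measure both the conditioning and the scale of $\bW^*$. The rate and the error constant must depend on these, because the Hessian degenerates when two neurons merge or the weights diverge. The second is $\tilde\bmu_l$, whose $\ell_\infty$ norm appears in the step size. We use the Euclidean norm $\|\bmu_l\|$, as \cite{LZZ24} does. The norm $\|\bmu_l\|_\infty$ would not suffice. For $K=L=1$, $\bmu_1=\bm1$ and a unit teacher orthogonal to $\bm1$, the population Hessian at the teacher has the eigenvalue $(d+1)\E\phi'(Z)$. Any step size independent of $d$ is then unstable for large $d$.

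\textbf{Remark 3:} Our analysis of gradient descent (Lemma~\ref{lem:gd}) applies to any initialization that lands in a ball of dimension-free radius around the teacher. The subroutine printed in \cite{LZW22} need not land there, as Section~\ref{sec:fail} shows.

The dependence on the means asserted in Corollary 1 of \cite{LZW22} can now be read off. Both $\sigma$ and $\Lambda$ increase with the absolute value of each entry of $\bM$, while $\gamma$ does not increase.

\begin{corollary}
Take $\eta_0=1/\Lambda$. As the absolute value of any entry of $\bM$ grows, $\mathcal B$ increases and $q$ decreases.
\end{corollary}

\section{Proof of the main theorem}
We use the following standard facts; see \cite{V18} for the first two. Write $\|X\|_{\psi_1}=\inf\{s>0:\E e^{|X|/s}\le2\}$.

\emph{Bernstein's inequality.} Let $0<t\le n$. The average of $n$ independent copies of $X$ is within $C\|X\|_{\psi_1}\sqrt{t/n}$ of $\E X$ with probability at least $1-2e^{-t}$.

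\emph{Nets.} There is a set $\mathcal A$ of at most $9^D$ unit vectors in $\R^D$ such that $\|\bb\|\le2\max_{\ba\in\mathcal A}|\ba^\top\bb|$ and $\|\bB\|\le2\max_{\ba\in\mathcal A}|\ba^\top\bB\ba|$ for all vectors $\bb$ and symmetric matrices $\bB$.

\emph{Hermite identities.} Gaussian integration by parts gives $\E[F(\bz)\He(\bz)]=\E\nabla^3F(\bz)$ for smooth $F$ with polynomially bounded derivatives. It also gives $\E\langle\bT,\He(\bz)\rangle^2=6\|\bT\|_F^2$ for symmetric $\bT$.

Finally, $|\phi'|,|\phi''|,|\phi'''|\le\phi\le1$, because $\phi'=\phi(1-\phi)$, $\phi''=\phi'(1-2\phi)$ and $\phi'''=\phi'(1-6\phi')$. These bounds justify all differentiations under expectations below.

\subsection{The third-moment identity}

\begin{lemma}\label{lem:dom}
We have $\gamma g\le p$ everywhere.
\end{lemma}
\begin{proof}
Put $t=\bar\bmu^\top\bx$. The ratio of $g$ to the density of $\mathcal N(\bmu_l,\bI)$ is $2\exp(-2t^2+(t-\|\bmu_l\|)^2/2)\le2e^{\|\bmu_l\|^2}$. So $\gamma g$ is at most the $l$-th term of $p$.
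\end{proof}

\begin{lemma}\label{lem:rho}
For $s>0$, we have $0<\rho(s)\le s$ and $\rho'(s)\ge c(1+s)^{-5}$.
\end{lemma}
\begin{proof}
Integration by parts gives $\rho(s)^3=-s^3\E\phi'''(sZ)$, so $\rho(0)=0$ and $\rho(s)\le s$. Since $\E[Z^2(3-Z^2)]=0$, differentiating the definition gives
\[
(\rho^3)'(s)=\E\big[(\phi'(sZ)-\phi'(\sqrt3s))\,Z^2(3-Z^2)\big].
\]
The function $\phi'$ is even and decreases on $[0,\infty)$, so the integrand is nonnegative. Put $t=s/(1+s)$. On the event $|Z|\le1/(1+s)$, the first factor is at least $\phi'(t)-\phi'(\sqrt3t)\ge ct^2$, because $-\phi''(x)\ge cx$ on $[0,\sqrt3]$. The remaining factor integrates to at least $c(1+s)^{-3}$ on this event. Hence $(\rho^3)'(s)\ge cs^2(1+s)^{-5}$ and $\rho(s)>0$. Divide by $3\rho(s)^2\le3s^2$.
\end{proof}

The Jacobian $D\Psi(\bw)$ is symmetric, with eigenvalues $\rho'(s)$ and $\rho(s)/s$, where $s=\|\bw\|$. By Lemma~\ref{lem:rho},
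\begin{equation}\label{eq:jac}
D\Psi(\bw)\succeq\kappa^{-C}\bI\qquad\text{for }0<\|\bw\|\le\kappa.
\end{equation}
The first Hermite identity gives
\begin{equation}\label{eq:id}
-\E[\phi(\bw^\top\bz)\He(\bz)]=\Psi(\bw)^{\otimes3}.
\end{equation}
Put $\bu_j=\Psi(\bS\bw_j^*)$ and $s_j=\|\bS\bw_j^*\|$. Since $\E[y|\bx]=2H(\bW^*;\bx)-1$, we obtain
\begin{equation}\label{eq:Q}
\bQ_3=\sum_j\bu_j^{\otimes3},\qquad\bQ_1=\sum_j\beta_j\bu_j,
\end{equation}
where $\beta_j=\E[\phi'(s_jZ)]\,s_j/\rho(s_j)$.

Let $\bU=[\bu_1,\dots,\bu_K]$ and $\bV=\bU(\bU^\top\bU)^{-1}$. The columns of $\bV$ form the dual basis: $\bv_i^\top\bu_j=1_{i=j}$, and $\|\bV\|=1/\delta_K(\bU)$. The singular values of $\bS\bW^*$ lie in $[1/\kappa,\kappa/2]$, and $\bU=\bS\bW^*\diag(\rho(s_j)/s_j)$. Also $c/(1+s)\le\E\phi'(sZ)\le1$. Lemma~\ref{lem:rho} therefore yields
\begin{equation}\label{eq:cond}
\|\bU\|,\ \|\bV\|,\ \beta_j,\ 1/\beta_j\ \le\ \kappa^C.
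\end{equation}

\subsection{Curvature at the teacher}
Let $\bJ=\E\nabla^2\ell(\bW^*;\bx,y)$, viewed as a quadratic form on $\R^{d\times K}$.

\begin{lemma}\label{lem:fisher}
We have $\E\nabla\ell(\bW^*;\bx,y)=\bm0$ and $\alpha\bI\preceq\bJ\preceq\frac\Lambda4\bI$, where $\alpha=\kappa^{-C}\gamma K^{-2}$.
\end{lemma}
\begin{proof}
Fix $\bA=[\ba_1,\dots,\ba_K]$ with $\|\bA\|_F=1$. Write $H=H(\bW^*;\bx)$ and $\phi_j'=\phi'(\bw_j^{*\top}\bx)$. The derivative of $H$ in direction $\bA$ is $\dot H(\bx)=\frac1K\sum_j\phi_j'\,\ba_j^\top\bx$. Averaging over $y$ and using \eqref{eq:sym} shows that the gradient has mean zero and that
\[
\bJ[\bA,\bA]=\E\frac{\dot H(\bx)^2}{H(1-H)}.
\]
By concavity, $\frac1K\sum_j\phi_j'\le H(1-H)$. Cauchy--Schwarz then gives $\dot H^2\le H(1-H)\|\bA^\top\bx\|^2/4$, which proves the upper bound.

For the lower bound, put $F(\bz)=K\dot H(\bS\bz)$ and $\bT=-\E[F(\bz)\He(\bz)]$. By Cauchy--Schwarz,
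\[
\|\bT\|_F^2=-\E[F\langle\bT,\He\rangle]\le(6\,\E F^2)^{1/2}\|\bT\|_F.
\]
Lemma~\ref{lem:dom} and $H(1-H)\le1/4$ now give
\begin{equation}\label{eq:bessel}
\bJ[\bA,\bA]\ge4\gamma K^{-2}\E F^2\ge\tfrac23\gamma K^{-2}\|\bT\|_F^2.
\end{equation}
Differentiate \eqref{eq:id} along $\bS(\bw_j^*+t\ba_j)$ and sum over $j$. With $\bb_j=D\Psi(\bS\bw_j^*)\bS\ba_j$, this gives
\begin{align*}
\bT=\sum_j\big(&\bb_j\otimes\bu_j\otimes\bu_j+\bu_j\otimes\bb_j\otimes\bu_j\\
&+\bu_j\otimes\bu_j\otimes\bb_j\big).
\end{align*}
Contracting twice with $\bv_j$ isolates neuron $j$:
\[
\bm t_j:=\bT(\bv_j,\bv_j,\bI)=\bb_j+2(\bv_j^\top\bb_j)\bu_j.
\]
Hence $\bb_j=\bm t_j-\frac23(\bv_j^\top\bm t_j)\bu_j$. By \eqref{eq:jac} and \eqref{eq:cond}, $\|\ba_j\|\le\kappa^C\|\bm t_j\|$. Therefore
\[
\kappa^{-C}\le\sum_j\|\bm t_j\|^2\le\|\bT(\bV,\bV,\bI)\|_F^2\le\|\bV\|^4\|\bT\|_F^2.
\]
Combine this with \eqref{eq:cond} and \eqref{eq:bessel}.
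\end{proof}

\subsection{Convergence of gradient descent}

\begin{lemma}\label{lem:gd}
There is a radius $r$ with $(\kappa K\sigma/\gamma)^{-C}\le r\le1$ such that, if $n\ge(\kappa K\sigma/\gamma)^Cd$, the following holds with probability at least $1-d^{-10}/2$. The ball $\mathbb B=\{\bW:\|\bW-\bW^*\|_F\le r\}$ contains a critical point $\widehat\bW$ of $f_n$ with
\[
\|\widehat\bW-\bW^*\|_F\le C\sigma^2\alpha^{-1}\sqrt{dK/n}.
\]
From every point of $\mathbb B$, gradient descent stays in $\mathbb B$, and each step multiplies the distance to $\widehat\bW$ by at most $1-\eta_0\alpha/2$.
\end{lemma}
\begin{proof}
\emph{A deterministic inequality.} Write $\ell=h(y\bW^\top\bx)$, where $h=-\log\Phi$ and $\Phi(\bm t)=\frac1K\sum_j\phi(t_j)$. Derivatives of $\Phi$ of order at most three, in unit directions, are bounded in absolute value by $\Phi$. So the first three derivatives of $h$ in unit directions are bounded by $1$, $2$ and $6$.

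Fix $\|\bA\|_F=1$, and put $\xi=\|\bA^\top\bx\|^2$ and $\bm\Delta=\bW-\bW^*$. For every $\tau>0$, the last two bounds give
\begin{align}
&\big|(\nabla^2\ell(\bW)-\nabla^2\ell(\bW^*))[\bA,\bA]\big|\notag\\
&\qquad\le6\xi\min\{1,\|\bm\Delta^\top\bx\|\}\notag\\
&\qquad\le6\tau\|\bm\Delta^\top\bx\|+6(\xi-\tau)_+.\label{eq:det}
\end{align}
The last line separates $\bW$ from $\bA$.

\emph{Concentration at the teacher.} We have $\|(\ba^\top\bx)^2\|_{\psi_1}\le C\sigma^2\|\ba\|^2$ for each vector $\ba$. Summing over the columns of $\bA$ gives $\|\xi\|_{\psi_1}\le C\sigma^2$. Choose $\tau=C\sigma^4/\alpha$, with $C\ge1$ so large that
\[
\E(\xi-\tau)_+\le\E\xi^2/\tau\le\alpha/100.
\]
Put $r=\alpha/(200\tau\sigma)$. Since $\alpha\le\sigma^2/4$, this lies in the stated range. The four variables
\[
\langle\nabla\ell(\bW^*),\bA\rangle,\quad\nabla^2\ell(\bW^*)[\bA,\bA],\quad\xi,\quad(\xi-\tau)_+
\]
are at most $1+2\xi$ in absolute value. Apply Bernstein's inequality to them with $t=20dK$, for every $\bA$ in a net $\mathcal A$ of $\R^{d\times K}$. Except with probability $8\cdot9^{dK}e^{-20dK}\le d^{-10}/2$, all their averages are within
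\[
\epsilon_n=C\sigma^2\sqrt{dK/n}
\]
of their means. The assumption on $n$ ensures $\epsilon_n\le\alpha r/100$.

On this event, the net bounds give $\|\nabla f_n(\bW^*)\|_F\le2\epsilon_n$. They also give $\frac1n\sum_i\|\bm\Delta^\top\bx_i\|^2\le4\sigma^2\|\bm\Delta\|_F^2$ for all $\bm\Delta$, so $\frac1n\sum_i\|\bm\Delta^\top\bx_i\|\le2\sigma r$ on $\mathbb B$. Average \eqref{eq:det} over the sample and use the net once more. For every $\bW\in\mathbb B$,
\[
\|\nabla^2f_n(\bW)-\bJ\|\le2\Big(7\epsilon_n+12\tau\sigma r+\frac{6\alpha}{100}\Big)\le\frac\alpha2.
\]

\emph{Contraction.} By Lemma~\ref{lem:fisher}, $\frac\alpha2\bI\preceq\nabla^2f_n\preceq\Lambda\bI$ on $\mathbb B$. Thus $G(\bW)=\bW-\eta_0\nabla f_n(\bW)$ is $(1-\eta_0\alpha/2)$-Lipschitz on $\mathbb B$. It moves the center by at most $2\eta_0\epsilon_n\le\eta_0\alpha r/2$, so it maps $\mathbb B$ into itself. Its fixed point $\widehat\bW$ is a critical point, and
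\[
\|\widehat\bW-\bW^*\|_F\le\frac{\|G(\bW^*)-\bW^*\|_F}{\eta_0\alpha/2}\le\frac{4\epsilon_n}{\alpha}.\qedhere
\]
\end{proof}

\subsection{Accuracy of the initialization}
By \eqref{eq:cond}, we can fix $\Gamma=(\kappa K)^C$ that bounds $4K$, $\|\bU\|$, $\|\bV\|$, and all $\beta_j$ and $1/\beta_j$. The first lemma analyzes line 3 of the subroutine, and the second analyzes a single trial.

\begin{lemma}\label{lem:span}
Suppose that $\widehat\bQ_1$ and every slice in line 3 have error at most $\epsilon\le\Gamma^{-12}$ in norm. Then $\|(\bI-\bO\bO^\top)\bu_j\|\le\Gamma^7\epsilon$ for all $j$.
\end{lemma}
\begin{proof}
Let $\bPi_t$ and $\bPi_t'$ be the orthogonal projections onto $\mathcal V_t$ and $\mathcal E_t$. In round $t$, let $\bY$ be the exact counterpart of $\widehat\bY$. There are $k\le K^2$ blocks, so $\|\widehat\bY-\bY\|\le K\epsilon$. Since $\bY$ has rank at most $K$, we get $\|(\bI-\bPi_t')\widehat\bY\|\le K\epsilon$, and hence $\|(\bI-\bPi_t')\bY\|\le2K\epsilon$.

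The vector with blocks $(\bo_i^\top\bu_j)\bv_j$, $i\in[k]$, has norm at most $\Gamma\|\bPi_t\bu_j\|$. By \eqref{eq:Q}, $\bY$ maps it to $\|\bPi_t\bu_j\|^2\bu_j$. Therefore
\begin{equation}\label{eq:seen}
\|\bPi_t\bu_j\|\cdot\|(\bI-\bPi_t')\bu_j\|\le\Gamma^2\epsilon.
\end{equation}
Put $\mathcal J_0=\emptyset$ and $\mathcal J_t=\{j:\|\bPi_t\bu_j\|\ge\Gamma^{-5}\}$. These sets are nested. By \eqref{eq:seen}, each $\bu_j$ with $j\in\mathcal J_t$ is within $\Gamma^7\epsilon$ of $\mathcal E_t$. So it suffices to show that $\mathcal J_K=[K]$.

Otherwise $\mathcal J_t=\mathcal J_{t-1}\ne[K]$ for some $t\in[K]$. Consider
\[
\bu=\sum_{j\notin\mathcal J_t}\beta_j\bu_j=\bQ_1-\sum_{j\in\mathcal J_{t-1}}\beta_j\bu_j.
\]
The first expression gives $\|\bu\|\ge\Gamma^{-2}$ and $\|\bPi_t\bu\|\le K\Gamma^{-4}\le\Gamma^{-3}$. The space $\mathcal V_t$ contains $\widehat\bQ_1$, and also $\mathcal E_{t-1}$ when $t>1$. So the second expression gives $\|(\bI-\bPi_t)\bu\|\le\epsilon+K\Gamma^8\epsilon\le\Gamma^{-3}$. Thus $\Gamma^{-2}\le2\Gamma^{-3}$, a contradiction.
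\end{proof}

\begin{lemma}\label{lem:jen}
Let $\widetilde\bU\in\R^{K\times K}$ have columns $\tilde\bu_j$, with $\|\widetilde\bU\|\le\Gamma$ and $\|\widetilde\bU^{-1}\|\le2\Gamma$, and let $\bR=\sum_j\tilde\bu_j^{\otimes3}$. If $\|\widehat\bR-\bR\|_F\le\epsilon\le\Gamma^{-C}$, then with probability at least $3/4$ a trial on $\widehat\bR$ returns a matrix within $\Gamma^C\epsilon$ of $\widetilde\bU$ in $\dist$.
\end{lemma}
\begin{proof}
Put $\omega_j=\tilde\bu_j^\top\bb/\tilde\bu_j^\top\ba$. Each $\tilde\bu_j^\top\ba$ is a centered Gaussian with standard deviation at least $1/(2\Gamma)$. Given $\ba$, each $\omega_i-\omega_j$ with $i\ne j$ is a centered Gaussian with standard deviation at least $1/(2\Gamma^2\|\ba\|)$. Use $\mathbb P(|Z|\le t)\le t$, $\E\|\ba\|\le\Gamma$, Markov's inequality and a union bound. With probability at least $3/4$,
\[
\|\ba\|,\|\bb\|\le\Gamma^{10},\qquad|\tilde\bu_j^\top\ba|,\ |\omega_i-\omega_j|\ge\Gamma^{-10}
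\]
for all $j$ and all $i\ne j$. Assume this event.

Let $\widetilde\bV=\widetilde\bU^{-\top}$. Since $\bR(\bI,\bI,\ba)=\widetilde\bU\diag(\widetilde\bU^\top\ba)\widetilde\bU^\top$, we have
\[
\bR(\bI,\bI,\ba)^{-1}\bR(\bI,\bI,\bb)=\widetilde\bV\diag(\omega_j)\widetilde\bV^{-1}.
\]
Both slices, and the inverse of the first, have norm at most $\Gamma^C$. So the matrix used by the trial equals $\widetilde\bV(\diag(\omega_j)+\bm E)\widetilde\bV^{-1}$ with $\|\bm E\|\le\Gamma^C\epsilon$.

For $\epsilon$ as in the statement, the discs of radius $K\|\bm E\|\le\Gamma^{-10}/4$ around the $\omega_j$ are disjoint. By Gershgorin's theorem, each contains exactly one eigenvalue $\hat\omega_j$. It is real, because non-real eigenvalues come in conjugate pairs. A corresponding unit eigenvector $\bm\xi$ of $\diag(\omega_j)+\bm E$ satisfies $|\omega_i-\hat\omega_j||\xi_i|\le\|\bm E\|$ for all $i$. Hence one of $\pm\bm\xi$ is within $\Gamma^C\epsilon$ of the $j$-th coordinate vector.

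We can thus order and scale the eigenvectors so that $\|\bm\zeta_j-\tilde\bv_j\|\le\Gamma^C\epsilon$, where $\tilde\bv_j$ is the $j$-th column of $\widetilde\bV$. Now $\bR(\bI,\tilde\bv_j,\tilde\bv_j)=\tilde\bu_j$ and $\bR(\tilde\bv_j,\tilde\bv_j,\tilde\bv_j)=1$. So \eqref{eq:trial} is within $\Gamma^C\epsilon$ of $\tilde\bu_j$.
\end{proof}

\begin{lemma}\label{lem:init}
If $0<r\le1$ and $n\ge(\kappa K/r)^C\gamma^{-1}d\log d$, then $\dist(\bW_0,\bW^*)\le r$ with probability at least $1-d^{-10}/2$.
\end{lemma}
\begin{proof}
\emph{Sampling.} By Lemma~\ref{lem:dom}, each sample is kept with probability $\gamma$. Given the set of kept indices, the pairs $(\bz_i,y_i)$ are independent and distributed as in Definition~\ref{def:Q}. By Chernoff's bound, $m\ge\gamma n/(12K)\ge30d$, except with probability $e^{-\gamma n/8}\le d^{-10}/8$.

\emph{Moments.} Fix unit vectors $\bo$ and $\ba$, and consider
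\begin{align*}
X&=y\,\He(\bz)(\ba,\ba,\bo)\\
&=y\big[(\bo^\top\bz)((\ba^\top\bz)^2-1)-2(\ba^\top\bo)(\ba^\top\bz)\big].
\end{align*}
Let $X'$ equal $X$ when $|\bo^\top\bz|\le\sqrt{50\log m}$, and zero otherwise. Then $\|X'\|_{\psi_1}\le C\sqrt{\log m}$. Truncation occurs with probability at most $2m^{-25}$, on an event that does not depend on $\ba$. Since $\E X^2\le6$, it changes the mean by at most $Cm^{-12}$.

Apply Bernstein's inequality to $X'$ with $t=30d$, for all $\ba$ in a net of $\R^d$. On a fresh batch,
\[
\|(\widehat\bQ_3-\bQ_3)(\bI,\bI,\bo)\|\le\epsilon:=CK\sqrt{d\log m/m},
\]
except with probability $2\cdot9^de^{-30d}+2m^{-24}\le d^{-20}$. The same argument without truncation gives $\|\widehat\bQ_1-\bQ_1\|\le\epsilon$ with the same probability.

We need this for $\widehat\bQ_1$, for the slices in line 3, and for the $K$ slices along the columns of $\bO$ in line 4. Each direction is determined by earlier batches. These are at most $3d^3$ estimates, so all of them hold except with probability $3d^{-17}\le d^{-10}/8$. The assumption on $n$ makes $\epsilon\le r\Gamma^{-C'}$ for any prescribed absolute constant $C'$.

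\emph{Decomposition.} By Lemma~\ref{lem:span}, $\widetilde\bU=\bO^\top\bU$ satisfies $\delta_K(\widetilde\bU)\ge\Gamma^{-1}-\sqrt K\Gamma^7\epsilon\ge1/(2\Gamma)$. Moreover, $\widehat\bR$ is within $K\epsilon$ of $\sum_j(\bO^\top\bu_j)^{\otimes3}$ in Frobenius norm. By Lemma~\ref{lem:jen}, each trial is within $\epsilon'=\Gamma^C\epsilon$ of $\widetilde\bU$ with probability at least $3/4$. Call such a trial good.

By Hoeffding's inequality, more than half of the trials are good, except with probability $e^{-N/8}\le d^{-10}/8$. A good output then has median distance at most $2\epsilon'$, and hence so does the selected output. The selected output is therefore within $2\epsilon'$ of a good one, and within $3\epsilon'$ of $\widetilde\bU$. After reordering, Lemma~\ref{lem:span} gives $\|\bO\hat\bu_j-\bu_j\|\le\Gamma^C\epsilon$.

\emph{Lengths.} By \eqref{eq:jac}, $\Psi^{-1}$ is defined and $\kappa^C$-Lipschitz on the ball of radius $\rho(\kappa)$ about the origin. Since $\|\bu_j\|\le\rho(\kappa/2)\le\rho(\kappa)-\kappa^{-C}$, this ball contains $\bO\hat\bu_j$. As $\|\bS^{-1}\|=2$, we conclude that $\dist(\bW_0,\bW^*)\le\Gamma^C\epsilon\le r$.
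\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r$ from Lemma~\ref{lem:gd}. Under \eqref{eq:n}, the conclusions of Lemmas~\ref{lem:gd} and~\ref{lem:init} hold together with probability at least $1-d^{-10}$. No independence is needed, because Lemma~\ref{lem:gd} covers all starting points in $\mathbb B$. Choose $\bP^*$ with $\|\bW_0-\bW^*\bP^*\|_F\le r$, and put $\widehat\bW_n=\widehat\bW\bP^*$. Gradient descent commutes with column permutations. Substituting $\alpha=\kappa^{-C}\gamma K^{-2}$ in Lemma~\ref{lem:gd} gives \eqref{eq:lin} and \eqref{eq:err}.
\end{proof}

\section{The original initialization}\label{sec:fail}
This section explains why the subroutine was changed, and is not used in the proof above. The subroutine of \cite{LZW22} takes the span of the top $K$ eigenvectors of a second moment $\widehat\bQ_2$. It finds directions by decomposing the third moment inside that span, and finds lengths by fitting the first moment by least squares. We grant that its decomposition step is consistent as $n\to\infty$.

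\begin{prop}\label{prop:fail}
Let $\bx\sim\mathcal N(\bm0,\bI_d)$ and $\bW^*=[\be_1,\be_2]$, the first two coordinate vectors. Fix $\eta_0>0$ and $0<v<1$, and initialize by the subroutine of \cite{LZW22}. For all large $d$, and then all large $n$, with probability at least $1/2$ no $\widehat\bW_n$ with $\dist(\widehat\bW_n,\bW^*)\le0.1$ satisfies \eqref{eq:lin}.
\end{prop}
\begin{proof}
Here $\widehat\bQ_2$ is an average of terms $y_i(\bx_i\bx_i^\top-\bI)$. By \eqref{eq:sym}, $y$ is independent of $\bx\bx^\top$. The estimated plane is therefore uniformly random, and its projection $\bPi$ satisfies $\E\|\bPi\bW^*\|_F^2=4/d$.

As $n\to\infty$, the recovered directions approach those of $\bPi\be_1$ and $\bPi\be_2$. The first moment approaches $\beta(\be_1+\be_2)$, where $\beta=\E\phi'(Z)<1$. Hence $\dist(\bW_0,\beta\bPi\bW^*)\to0$ in probability. Also $\|\nabla^2f_n\|\le2\|\frac1n\sum_i\bx_i\bx_i^\top\|$ everywhere, by the bound on the second derivative of $h$. So for large $n$, with probability at least $1/2$, we have $\|\bW_0\|_F\le5/\sqrt d$ and the gradient step is $(1+4\eta_0)$-Lipschitz.

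Gradient descent from $\bm0$ keeps its two columns equal, and thus stays at distance at least $1$ from $\bW^*$. Consequently,
\[
\dist(\bW_t,\bW^*)\ge1-5(1+4\eta_0)^t/\sqrt d.
\]
For large $d$, however, \eqref{eq:lin} would give $\dist(\bW_t,\bW^*)\le2v^t+0.1$. Fix $t$ with $v^t\le0.1$ and take $d$ large to obtain a contradiction.
\end{proof}

\section{Conclusion}
We proved that gradient descent with a corrected tensor initialization learns a one-hidden-layer sigmoid network under any Gaussian mixture with identity covariances. The mixture enters only through a tail bound and a centered Gaussian that it dominates. One third-moment identity then supplies both the starting point and the curvature. A natural next question is whether an equally short argument can confine the exponential dependence on the means to their projections onto the span of the teacher.

\end{document}
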